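# Optimally sparse shearlet representations of data with convex and other nonsmooth surface singularities in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that shearlets in dimension $d\ge3$ are optimally sparse for a large class of nonsmooth discontinuity surfaces. The *crease set* of a convex function is the set where its subdifferential has diameter at least one. Let $f$ be supported in the unit cube and have bounded derivatives up to order two away from the crease set of a Lipschitz convex function. For a smooth band-limited Parseval frame of shearlets, the approximation $f_N^S$ formed from the $N$ largest coefficients satisfies
$$\|f-f_N^S\|_2^2\le C\,N^{-2/(d-1)},$$
where $C$ depends only on the frame and on the Lipschitz and derivative bounds. The jumps of $f$ may lie on the boundary of any convex set, on a set touched at every point by an open ball of fixed radius disjoint from it, on the graph of a difference of Lipschitz convex functions, or on a finite union of such sets. In particular, all convex bodies in $[0,1]^3$ are approximated at the rate $N^{-1}$ with a single constant. Guo and Labate obtained the rate $N^{-1}(\log N)^2$ for $C^2$ surfaces. Our rate is exact for every indicator function of a set of positive measure in the class.

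**Key words.** Convex bodies, Macbeath regions, nonlinear approximation, shearlets, sparsity.

**AMS subject classifications.** 42C15, 42C40, 41A25, 52A27.

## 1. Introduction

Much of the information in multidimensional data is carried by the interfaces between regions. Curvelets and shearlets were designed to encode such interfaces with few coefficients. For bivariate functions that are $C^2$ away from a $C^2$ curve, Candès and Donoho [4] proved that the $N$ largest curvelet coefficients give a squared error $O(N^{-2}(\log N)^3)$. Guo and Labate [8] proved the same for shearlets.

In three dimensions, Guo and Labate [9] showed that
$$\|f-f_N^S\|_2^2\le C\,N^{-1}(\log N)^2 \tag{1.1}$$
when $f$ is $C^2$ away from a $C^2$ surface. Kutyniok, Lemvig and Lim [11] obtained (1.1) for compactly supported shearlets and allowed finitely many $C^2$ pieces. They also treated $C^\alpha$ surfaces, $1<\alpha<2$, with slower rates. Flinth and Schäfer [7] transferred the rate $N^{-1+\varepsilon}$ to a large family of directional systems.

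These results require the surface to consist of finitely many smooth pieces, and their constants depend on the number of pieces and on the smoothness bounds. They do not apply to a general convex body, whose edges and vertices may be dense in its boundary. Nor do they give a bound that is uniform over convex polytopes.

The purpose of this paper is to replace smoothness of the surface by a condition of convex type. We assume only that the singularities of $f$ lie where the gradient of some Lipschitz convex function jumps by at least one. For compactly supported $f$ with two bounded derivatives elsewhere, and for band-limited shearlets in any dimension $d\geq3$, we prove
$$\|f-f_N^S\|_2^2\le C\,N^{-2/(d-1)}. \tag{1.2}$$
The class contains the indicator function of every convex subset of the unit cube, with one constant for all of them. It contains the indicator of any union of balls of a fixed radius in the cube, however irregularly they are placed. It also contains the functions of [9], for which (1.2) removes the logarithm from (1.1). To our knowledge, the exponent in (1.2) has not previously been obtained for general convex bodies with shearlets or curvelets in dimension $d\ge3$.

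The proof uses no ray transform and no parametrization of the surface. We decompose $f$ into smooth bumps on ellipsoids determined by the convex function, and we use several ideas from earlier work.

- The ellipsoids are a version of Macbeath regions, and Lemma 4.1 is the analogue of their overlap property [3, 6].
- The partition of unity is the usual one for a slowly varying metric [10, §1.4].
- Lemma 4.2 is a counterpart, for convex functions, of the volume-sensitive packing bound of Arya, Arya, da Fonseca and Mount [1]. The idea of packing in a dual space is theirs.
- Separating the cells that meet the surface from the others, and combining $L^2$ estimates with counting, follows [4, 9].

The main new step is Proposition 4.6. It shows that bumps which are thinner than a shearlet contribute less than the triangle inequality predicts, by a power of the ratio of the thicknesses.

**1.1. Outline.** Section 2 describes the shearlet systems. Section 3 states the main results and reduces them to two estimates, which are proved in Section 4. Section 5 treats lower bounds, averages of functions in the class, and less regular windows.

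## 2. The shearlet representation

Throughout, $d\ge3$, $\mathbb B$ is the closed unit ball, and
$$p=\frac{2(d-1)}{d+1}\in[1,2).$$
Constants in $\lesssim$ and $\approx$ may depend on $d$, on the shearlet system and on the parameter $A$ of Section 3. At scale $j\geq 0$ we write
$$R=4^j,\qquad J=2^{(d-1)j}.$$

Let $\Lambda_j$ be the set of pairs $\lambda=(\nu,\ell)$, where $1\le\nu\le d$ and $\ell=(\ell_i)_{i\ne\nu}$ has integer entries with $|\ell_i|\le2^j$. Put
$$\xi_{j,\lambda}=4^je_\nu+2^j\sum_{i\ne\nu}\ell_ie_i,\qquad D_{j,\lambda}x=\big(\xi_{j,\lambda}\cdot x,\ (2^jx_i)_{i\ne\nu}\big).$$
Up to the order of its rows, $D=D_{j,\lambda}$ is the product of a shear and a parabolic dilation. It satisfies $|\det D|=R^{(d+1)/2}$, $\|D\|\lesssim R$ and $\|D^{-1}\|\lesssim2^{-j}$.

An *admissible shearlet system* consists of the integer translates of a Schwartz function, called the coarse-scale elements, together with the functions
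$$\psi_\mu(x)=R^{(d+1)/4}g_{j,\lambda}(D_{j,\lambda}x-\tau k),\qquad \mu=(j,\lambda,k),\quad j\ge0,\ \lambda\in\Lambda_j,\ k\in\mathbb Z^d. \tag{2.1}$$
Here $\tau>0$ is fixed. The functions $\hat g_{j,\lambda}$ are supported in a fixed set $\Xi=\{\eta:|\eta_1|\ge C_0^{-1},\ |\eta|\le C_0\}$, $C_0>1$, and their derivatives of each order are bounded uniformly in $j$ and $\lambda$. We write $M_j$ for the set of indices at scale $j$.

The function $\hat\psi_\mu$ is supported in $\Xi_{j,\lambda}=D_{j,\lambda}^t\Xi$, a set of volume $\approx R^{(d+1)/2}$. Every $\xi\in\Xi_{j,\lambda}$ satisfies
$$\xi=\eta_1\xi_{j,\lambda}+O(2^j)\ \text{ with }|\eta_1|\approx1,\qquad |\xi|\approx R. \tag{2.2}$$
For fixed $j$ these sets have bounded overlap, since $\ell_i=2^j\xi_i/\xi_\nu+O(1)$ on $\Xi_{j,\lambda}$. For every $\kappa>0$,
$$|\psi_\mu(x)|\le C_\kappa R^{(d+1)/4}(1+|Dx-\tau k|)^{-\kappa},\qquad\|\hat\psi_\mu\|_1\lesssim R^{(d+1)/4}. \tag{2.3}$$

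We use both the coefficients and a rescaled version of them,
$$s_\mu(F)=\langle F,\psi_\mu\rangle,\qquad t_\mu(F)=R^{(d+1)/4}s_\mu(F).$$
By (2.3), and by Bessel's inequality for Fourier series in $k$,
$$|t_\mu(F)|\lesssim\|F\|_\infty,\qquad\sum_{\mu\in M_j}|s_\mu(F)|^2\lesssim\int_{|\xi|\approx R}|\hat F(\xi)|^2\,d\xi. \tag{2.4}$$

### 2.1. A smooth Parseval frame

We use the windows of [9, §2], with the normalization at the pyramid boundaries described in [9, §5.2] and due to [12].

Choose smooth $W_0,W\ge0$ with $W_0(\xi)^2+\sum_{j\ge0}W(4^{-j}\xi)^2=1$. We take $W_0$ supported in $\{|\xi|_\infty\le\frac18\}$ and $W$ supported in $\{\frac1{16}\le|\xi|_\infty\le\frac12\}$. Choose a smooth real $v$, supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}v(t-n)^2=1$. Set
$$V_{j,\lambda}(\xi)=\prod_{i\ne\nu}v\Big(2^j\frac{\xi_i}{\xi_\nu}-\ell_i\Big),\qquad Y_j=\sum_{\lambda\in\Lambda_j}V_{j,\lambda}^2 .$$
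Then $1\le Y_j\le d$ away from the origin. Define
$$\hat\psi_{j,\lambda,k}(\xi)=R^{-(d+1)/4}\,W(4^{-j}\xi)\,\frac{V_{j,\lambda}(\xi)}{\sqrt{Y_j(\xi)}}\,e^{-2\pi i\xi\cdot D_{j,\lambda}^{-1}k}, \tag{2.5}$$
and take the integer translates of the inverse Fourier transform of $W_0$ as coarse-scale elements.

**Proposition 2.1.** *This system is admissible, with $\tau=1$, and is a Parseval frame for $L^2(\mathbb R^d)$.*

*Proof.* We have
$$\hat g_{j,\lambda}(\eta)=W(4^{-j}D^t\eta)\,Y_j(D^t\eta)^{-1/2}\prod_{i=2}^dv(\eta_i/\eta_1).$$
On its support, $\frac1{32}\le|\eta_1|\le\frac12$ and $|\eta_i|\le|\eta_1|$. The function $Y_j$ is homogeneous of degree zero, and its derivatives of order $n$ are $O(2^{jn})$ for $|\xi|\approx1$. Since $Y_j(D^t\eta)=Y_j\big(e_\nu+2^{-j}(\ell+\eta'/\eta_1)\big)$, where $\eta'=(\eta_2,\dots,\eta_d)$ occupies the coordinates other than $\nu$, the derivatives of $\hat g_{j,\lambda}$ are uniformly bounded.

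As $\hat g_{j,\lambda}$ is supported in $[-\frac12,\frac12]^d$, Parseval's identity for Fourier series gives
$$\sum_k|s_{j,\lambda,k}(F)|^2=\int|\hat F|^2\,W(4^{-j}\xi)^2\,V_{j,\lambda}^2\,Y_j^{-1}\,d\xi .$$
Summing over $\lambda$ and $j$ and adding the coarse scale gives $\|F\|_2^2$. ∎

### 2.2. Significance

The following heuristic is not used in the proofs. Let $d=3$. A smooth surface produces about $4^j$ coefficients of size $4^{-j}$ at scale $j$, so their $\ell^1$ norm is of order one. An $\ell^1$ bound at each scale loses a logarithm when the scales are added. The corresponding $\ell^q$ bound with $q<1$ does not.

A convex surface has structure at every depth $4^{-m}$. The layer at that depth is covered by $O(4^m)$ ellipsoids. For $m>j$, each of them contributes $O(4^{-m})$ to the $\ell^1$ norm at scale $j$. The triangle inequality thus gives $O(1)$ for each of infinitely many layers, which is not enough.

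Two effects supply a gain. Ellipsoids that are small along the surface use up a large share of the available normal directions, so they are rare. The others are nearly aligned with the surface at the coarser scale $j$, so they interact with a common, small family of shearlets.

## 3. Main Results

For a convex function $H:\mathbb R^d\to\mathbb R$ with subdifferential $\partial H$, define the *crease set*
$$\Sigma(H)=\{x:\operatorname{diam}\partial H(x)\ge1\}.$$
It is closed, and it has measure zero. The structure of singular sets of convex functions is described in [13], but we will not need that description.

For $A\ge1$, let $\mathcal F(A)$ be the class of functions $f$ that vanish outside $[0,1]^d$ and for which there is a convex $A$-Lipschitz function $H$ with
$$f\in C^2(\mathbb R^d\setminus\Sigma(H)),\qquad|\partial^\alpha f|\le1\ \text{ on }\mathbb R^d\setminus\Sigma(H)\text{ for }|\alpha|\le2 .$$
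There is no restriction on the number of components of $\mathbb R^d\setminus\Sigma(H)$.

**Proposition 3.1.** *In each of the following cases, a set $\Gamma\subset[0,1]^d$ lies in the crease set of a convex $A$-Lipschitz function.*

1. *$\Gamma$ is the boundary of a convex set, and $A=1$.*
2. *Every point of $\Gamma$ lies on the boundary of an open ball of radius $r$ disjoint from $\Gamma$, and $A=1+\sqrt d/r$.*
3. *In some orthonormal coordinates, $\Gamma$ lies in a graph $x_1=E_1(x')-E_2(x')$ with $E_1,E_2$ convex and $A_0$-Lipschitz on $\mathbb R^{d-1}$, and $A=1+A_0$.*
4. *$\Gamma$ is a finite union of such sets, and $A$ is the sum of their constants.*

*Proof.* In case 1, let $H$ be the distance to the convex set. At a boundary point, both $0$ and an outer unit normal are subgradients.

In case 2, let $x+rn_x$ be the center of the ball at $x$. Then $n_x\cdot(y-x)\le|y-x|^2/(2r)$ for $x,y\in\Gamma$. Define
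$$H(y)=\sup_{x\in\Gamma,\ t\in\{0,1\}}\Big(t\,n_x\cdot(y-x)+\frac{2x\cdot y-|x|^2}{2r}\Big).$$
This is a supremum of affine functions with slopes of length at most $A$. For $y\in\Gamma$ every term is at most $|y|^2/(2r)$, and both terms with $x=y$ attain this value. Hence $y/r$ and $y/r+n_y$ belong to $\partial H(y)$.

In case 3, take $H=\max\{x_1+E_2(x'),E_1(x')\}$. On the graph it has subgradients with first coordinates $1$ and $0$. In case 4, add the functions $H$. ∎

Thus $\chi_B\in\mathcal F(1)$ for every convex $B\subset[0,1]^d$. Case 2 applies to the boundary of any union of open balls of radius $r$.

Case 3 includes every graph of a function $E$ with bounded $C^2$ norm over a bounded convex domain. Indeed, $E+C|x'|^2$ and $C|x'|^2$ are convex there, and each extends as the supremum of its tangent planes. So all compact $C^2$ surfaces are covered, as are finite unions of such patches meeting in any way. In particular, each function considered in [9] is a multiple of a member of some $\mathcal F(A)$.

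Let $|s(f)|_{(N)}$ be the $N$-th largest of the absolute values of the shearlet coefficients of $f$.

**Theorem 3.2.** *For $d\ge3$, $A\geq1$ and every admissible shearlet system,*
$$\sup_{f\in\mathcal F(A)}|s(f)|_{(N)}\le C\,N^{-1/p}=C\,N^{-\frac{d+1}{2(d-1)}},\qquad N\ge1 .$$

For a Parseval frame, let $f_N^S$ be the sum of the $N$ terms $s_\mu(f)\psi_\mu$ with the largest coefficients. Since $\|f-f_N^S\|_2^2\le\sum_{n>N}|s(f)|_{(n)}^2$, we obtain the following.

**Theorem 3.3.** *For $d\ge3$, $A\ge1$ and every admissible Parseval frame, in particular for (2.5),*
$$\sup_{f\in\mathcal F(A)}\|f-f_N^S\|_2^2\le C\,N^{-2/(d-1)},\qquad N\geq1.$$
*For $d=3$ the right side is $C\,N^{-1}$.*

### 3.1. Arguments and constructions

In Section 4.3 we split each $f\in\mathcal F(A)$ as $f=u+h$. Both parts are supported in $[-1,2]^d$ and bounded by a constant. The part $u$ carries the jumps, and $h$ is a more regular remainder.

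**Theorem 3.4.** *There is $q\in[\frac12,p)$, depending only on $d$, such that for all $j\ge0$,*
$$\sum_{\mu\in M_j}|t_\mu(u)|^q\lesssim J .$$

**Theorem 3.5.** *For all $j\ge0$ we have $\sum_{\mu\in M_j}|s_\mu(h)|^2\lesssim R^{-3}$. Moreover, there are sets $M_j'\subset M_j$ with $\#M_j'\lesssim R^d$ and*
$$\sum_{j\ge0}\ \sum_{\mu\in M_j\setminus M_j'}|s_\mu(h)|\lesssim1 .$$

*Proof of Theorem 3.2.* It suffices to show that $O(\epsilon^{-p})$ coefficients exceed $\epsilon$, for every $\epsilon>0$. Sequences bounded in $\ell^1$ have this property, since $p\geq1$. This takes care of the coarse-scale coefficients of $f$, which decay rapidly, and of the coefficients of $h$ outside the sets $M_j'$.

Put $X_j=R^{(d+1)/4}$, so that $J=X_j^p$. By (2.4), $|s_\mu(u)|>\epsilon$ is possible only if $X_j\le C/\epsilon$. Since $q<p$, Theorem 3.4 gives
$$\sum_j\#\{\mu\in M_j:|s_\mu(u)|>\epsilon\}\lesssim\epsilon^{-q}\sum_{X_j\le C/\epsilon}X_j^{p-q}\lesssim\epsilon^{-p}.$$
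By Theorem 3.5,
$$\sum_j\#\{\mu\in M_j':|s_\mu(h)|>\epsilon\}\lesssim\sum_j\min\{R^d,\epsilon^{-2}R^{-3}\}\lesssim\min\{\epsilon^{-2d/(d+3)},\epsilon^{-2}\}.$$
The last quantity is at most $\epsilon^{-p}$, because $2d/(d+3)\le p<2$ for $d\ge3$. ∎

## 4. Proofs of Main Theorems

Fix $f\in\mathcal F(A)$ and a corresponding $H$. Put $\Sigma=\Sigma(H)\cap[0,1]^d$. Since $f$ vanishes outside the cube, it is $C^2$ on $\mathbb R^d\setminus\Sigma$ with the same bounds.

We use John's theorem [2, Lecture 3]: every convex body $K\subset\mathbb R^d$ satisfies $w+Z\subset K\subset w+dZ$ for some point $w$ and some ellipsoid $Z$ centered at $0$. If $K=-K$, one can take $w=0$ and replace $d$ by $\sqrt d$.

### 4.1. Cells adapted to the convex function

Let $U(x)=H(x)+|x|^2$. For $0<a\le1$ define
$$\delta(x,y)=U(x+y)+U(x-y)-2U(x),\qquad S_a(x)=\{y:\delta(x,y)\le a\}.$$
The function $\delta(x,\cdot)$ is even and convex, and $2|y|^2\le\delta(x,y)\le2A|y|+2|y|^2$. Hence $S_a(x)$ is a symmetric convex body, and
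$$\frac a{4A}\mathbb B\subset S_a(x)\subset\sqrt a\,\mathbb B,\qquad\tfrac14S_a(x)\subset S_{a/4}(x)\subset S_a(x). \tag{4.1}$$
Given $x$, choose $w_0\in\partial U(x)$ and write $\tilde U(z)=U(x+z)-U(x)-w_0\cdot z$. This function is convex and nonnegative, and $\tilde U(z)+\tilde U(-z)=\delta(x,z)$.

**Lemma 4.1.** *If $y\in\frac12S_a(x)$, then $\frac14S_a(x)\subset S_a(x+y)\subset4S_a(x)$.*

*Proof.* We have $\tilde U\le a$ on $S_a(x)$, and so $\tilde U(\pm y)\le a/2$. If $z\in\frac12S_a(x)$, then
$$\delta(x+y,z)\le\tilde U(y+z)+\tilde U(y-z)\le2a,$$
which gives $z/2\in S_a(x+y)$.

Conversely, let $z\in S_a(x+y)$. Then $\tilde U(y+z)+\tilde U(y-z)\le2a$. Since $\pm z/2$ is the midpoint of $y\pm z$ and $-y$, we get $\delta(x,z/2)\le a+\tilde U(-y)\le2a$. Hence $z/4\in S_a(x)$. ∎

From now on $a=4^{-m}$, where $m\ge0$ is called the *level*. Put $\varepsilon_0=1/(68\sqrt d)$. Choose a maximal family of points $x_i\in[0,1]^d$ for which the sets $x_i+\varepsilon_0S_a(x_i)$ are pairwise disjoint. The family is finite by (4.1). Choose positive definite symmetric matrices $T_i$ with
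$$T_i\mathbb B\subset\tfrac12S_a(x_i)\subset\sqrt d\,T_i\mathbb B. \tag{4.2}$$
The ellipsoids $Q=x_i+T_i\mathbb B$ are the *cells* of level $m$. We denote their collection by $\mathcal Q_m$, and write $x_Q,T_Q,S_Q$ for $x_i,T_i,S_a(x_i)$. All cells lie in $[-1,2]^d$.

The half-size cells $x_Q+\frac12T_Q\mathbb B$ cover $[0,1]^d$. To see this, let $x\in[0,1]^d$. By maximality, $x+\varepsilon_0S_a(x)$ meets some $x_Q+\varepsilon_0S_Q$. Applying Lemma 4.1 at a common point gives $S_a(x)\subset16S_Q$. Thus $x\in x_Q+17\varepsilon_0S_Q\subset x_Q+\frac12T_Q\mathbb B$.

If two cells $Q,Q'$ of equal or consecutive levels meet, then Lemma 4.1 and (4.1) give $S_{Q'}\subset64S_Q$ and $S_Q\subset64S_{Q'}$. Comparing the volumes of the disjoint sets $x_{Q'}+\varepsilon_0S_{Q'}$, we see that each cell meets only $O(1)$ cells of its own and the adjacent levels.

We say that $b$ is *adapted to $Q$* if it is supported in $Q$ and the derivatives of each order of $y\mapsto b(x_Q+T_Qy)$ are $O(1)$. Fix $\zeta\in C_c^\infty(\mathbb B)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\frac12\mathbb B$. Put $\zeta_Q(x)=\zeta(T_Q^{-1}(x-x_Q))$, order $\mathcal Q_m$, and define
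$$\phi_Q=\zeta_Q\prod_{Q'<Q}(1-\zeta_{Q'}).$$
By the preceding two paragraphs, $\phi_Q$ is adapted to $Q$ and $\sum_{Q\in\mathcal Q_m}\phi_Q=1$ on $[0,1]^d$. Also, $\phi_Q\phi_{Q'}$ is adapted to $Q$ whenever $Q'$ has an adjacent level.

The next lemma says that small cells are rare.

**Lemma 4.2.** $\displaystyle\sum_{Q\in\mathcal Q_m}\frac{a^d}{\det T_Q}\lesssim1.$

*Proof.* Let $\|\cdot\|_Q$ be the norm with unit ball $S_Q$. Consider the compact convex set of approximate subgradients
$$K_Q=\{w:U(x_Q+z)\ge U(x_Q)+w\cdot z-a\ \text{ for all }z\}.$$
Testing with unit vectors $z$ shows that $K_Q\subset C\mathbb B$.

We first claim that
$$\max_{w,w'\in K_Q}(w-w')\cdot z\ge\tfrac a2\|z\|_Q. \tag{4.3}$$
We may assume $\|z\|_Q=1$, so that $\tilde U(z)+\tilde U(-z)=a$, where $\tilde U$ is formed at $x_Q$. After changing the sign of $z$, we have $\tilde U(z)\ge a/2$. Then $\tilde U(tz)+a\ge ta/2$ for every real $t$. This follows from convexity if $t\ge1$, and from $\tilde U\geq0$ otherwise. The Hahn–Banach theorem gives a vector $w_1$ with $w_1\cdot z=a/2$ and $w_1\cdot y\le\tilde U(y)+a$ for all $y$. Both $w_0$ and $w_0+w_1$ lie in $K_Q$, which proves (4.3).

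In particular $K_Q$ has interior. Let $w_Q+Z_Q\subset K_Q\subset w_Q+dZ_Q$ be as in John's theorem. By (4.3),
$$\max_{w\in Z_Q}w\cdot z\ge\frac a{4d}\|z\|_Q. \tag{4.4}$$
With (4.2), this gives $Z_Q\supset c\,aT_Q^{-1}\mathbb B$, and hence $|Z_Q|\gtrsim a^d/\det T_Q$. It remains to show that the subsets $w_Q+\frac12Z_Q$ of $C\mathbb B$ have bounded overlap.

Fix $w$. Put $U_w(x)=U(x)-w\cdot x$ and $O=\{x:U_w(x)\le\min U_w+3a\}$. Suppose that $w\in w_Q+\frac12Z_Q$. Then $w+\frac12Z_Q\subset K_Q$, and (4.4) yields
$$U_w(x_Q+z)\ge U_w(x_Q)-a+\frac a{8d}\|z\|_Q\qquad\text{for all }z. \tag{4.5}$$
This implies $U_w(x_Q)\le\min U_w+a$ and $O\subset x_Q+32d\,S_Q$. For $z\in S_Q$, (4.5) also gives
$$U_w(x_Q+z)\le a+2U_w(x_Q)-U_w(x_Q-z)\le U_w(x_Q)+2a,$$
so that $x_Q+S_Q\subset O$.

Thus $x_Q+\varepsilon_0S_Q$ is a subset of $O$ of volume at least $(\varepsilon_0/32d)^d|O|$. These sets are disjoint, and $O$ does not depend on $Q$. Hence at most $(32d/\varepsilon_0)^d$ cells satisfy $w\in w_Q+\frac12Z_Q$. ∎

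### 4.2. Cells that meet the singular set

Let $\mathcal Q_m^0$ be the set of cells of level $m$ that meet $\Sigma$, and let $\mathcal Q_m^1$ be the set of the others. Put
$$\Omega_m=\bigcup_{Q\in\mathcal Q_m^0}Q,\qquad\beta_Q=a^{-(d+1)/2}\det T_Q .$$
The number $\beta_Q$ compares the volume of $Q$ with that of a plate of dimensions $a\times\sqrt a\times\dots\times\sqrt a$.

**Lemma 4.3.**

(a) *If $Q\in\mathcal Q_m^0$ and $r_1\le\dots\le r_d$ are the eigenvalues of $T_Q$, then $r_1\approx a$, $r_d\le\sqrt a$, $\beta_Q\lesssim1$ and $r_2\gtrsim\beta_Q\sqrt a$. Moreover,*
$$\#\mathcal Q_m^0\lesssim\sum_{Q\in\mathcal Q_m^0}\beta_Q^{-1}\lesssim2^{(d-1)m}.$$

(b) *An axis-parallel cube of side $t$ meets $\Omega_m$ in a set of measure $O(at^{d-1})$. In particular $|\Omega_m|\lesssim a$.*

(c) *If $Q\in\mathcal Q_m^0$ and $0\le j\le m$, there is $P\in\mathcal Q_j^0$ with $Q\subset x_P+CT_P\mathbb B$.*

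*Proof.* Let $z\in Q\cap\Sigma$, and choose $w,w'\in\partial H(z)$ with $|w-w'|\ge1$. Then $\delta(z,y)\ge|(w-w')\cdot y|$. Hence there is a unit vector $n$ with
$$S_a(z)\subset\{y:|n\cdot y|\le a\}. \tag{4.6}$$

(a) Lemma 4.1 gives $T_Q\mathbb B\subset2S_a(z)$, so $r_1\le2a$. The other bounds on $r_1$ and $r_d$ follow from (4.1) and (4.2). Next,
$$\det T_Q\le2a\,r_2\,a^{(d-2)/2}$$
gives $\beta_Q\le2r_2/\sqrt a\le2$. The estimate for the sum follows from Lemma 4.2, since $a^d/\det T_Q=a^{(d-1)/2}/\beta_Q$.

(b) For $x\in Q$, Lemma 4.1 gives $S_a(x)\subset16S_a(z)$. Put $t_0=17\sqrt d\,a$. Some coordinate of $n$ has absolute value at least $d^{-1/2}$, so (4.6) shows that $\delta(x,t_0e_\nu)>a$ for some $\nu$. Therefore $\Omega_m$ is covered by the $d$ sets
$$\Omega_{m,\nu}=\{x\in[-1,2]^d:\delta(x,t_0e_\nu)>a\}.$$
For a convex $A$-Lipschitz function on $\mathbb R$, the second difference with step $t_0$ is nonnegative and has integral at most $2At_0^2$. Hence $\delta(\cdot,t_0e_\nu)$ has integral $O(a^2)$ on every segment of $[-1,2]^d$ parallel to $e_\nu$. By Chebyshev's inequality, such a segment meets $\Omega_{m,\nu}$ in a set of length $O(a)$. Fubini's theorem gives (b).

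(c) Since $z\in[0,1]^d$, it lies in a cell $P$ of level $j$, and then $P\in\mathcal Q_j^0$. By Lemma 4.1 and (4.1),
$$Q-z\subset S_Q\subset4S_{4^{-m}}(z)\subset4S_{4^{-j}}(z)\subset16S_P .$$
Now use (4.2). ∎

### 4.3. Decomposition of the function

Put
$$\theta_m=\sum_{Q\in\mathcal Q_m^0}\phi_Q,\qquad\sigma_m=\sum_{Q\in\mathcal Q_m^1}\phi_Q,\qquad\sigma_{-1}=0 .$$
Since $\theta_m+\sigma_m=1$ on $[0,1]^d$, we have $f\theta_m-f\theta_{m+1}=f(\theta_m\sigma_{m+1}-\sigma_m\theta_{m+1})$. Summing over $m$ and using $|\Omega_m|\to0$, we obtain, in $L^2$,
$$f=f\sigma_0+\sum_{m\ge0}f\,\theta_m(\sigma_{m+1}-\sigma_{m-1}). \tag{4.7}$$

The $m$-th term is a sum of products $\pm f\phi_Q\phi_{Q'}$, where $Q\in\mathcal Q_m^0$ and $Q'\in\mathcal Q^1_{m\pm1}$ meets $Q$. Each such $Q'$ is convex, is disjoint from $\Sigma$, and has diameter $O(\sqrt a)$. Let $\Pi_{Q'}$ be the first-order Taylor polynomial of $f$ at $x_{Q'}$. Then
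$$|\partial^\alpha(f-\Pi_{Q'})|\lesssim a^{1-|\alpha|/2}\quad\text{on }Q',\qquad|\alpha|\le2. \tag{4.8}$$
With the same signs as in (4.7), define
$$b_Q=\phi_Q\sum_{Q'}\pm\Pi_{Q'}\phi_{Q'},\qquad u_m=\sum_{Q\in\mathcal Q_m^0}b_Q,\qquad h_m=\sum_{Q\in\mathcal Q_m^0}\phi_Q\sum_{Q'}\pm(f-\Pi_{Q'})\phi_{Q'} .$$
Each $b_Q$ is adapted to $Q$. By bounded overlap,
$$\sum_{Q\in\mathcal Q_m^0}|b_Q|\lesssim\chi_{\Omega_m},\qquad|h_m|\lesssim a\,\chi_{\Omega_m}. \tag{4.9}$$
Finally, set
$$u=\sum_{m\ge0}u_m,\qquad h=f\sigma_0+\sum_{m\ge0}h_m .$$
Both series converge in $L^2$, and $f=u+h$. By (4.9), $h$ is bounded by a constant, and so $u$ is as well.

### 4.4. Coefficients of a single bump

Fix $j,m\ge0$ and put
$$L=2^{m-j}.$$
Then $Ra=L^{-2}$ and $2^{(d-1)m}=JL^{d-1}$. For $Q\in\mathcal Q_m^0$ and $\mu=(j,\lambda,k)$, define
$$\omega_{Q,\lambda}=1+|T_Q\xi_{j,\lambda}|,\qquad\Delta_{Q,\mu}=1+|D_{j,\lambda}x_Q-\tau k| .$$
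These measure the mismatch between $Q$ and $\psi_\mu$ in frequency and in position.

**Lemma 4.4.** *For every $Q\in\mathcal Q_m^0$ and $\kappa>0$,*
$$|t_\mu(b_Q)|\le C_\kappa L^{-d-1}\beta_Q\,(\omega_{Q,\lambda}\Delta_{Q,\mu})^{-\kappa},\qquad\sum_{\mu\in M_j}(\omega_{Q,\lambda}\Delta_{Q,\mu})^{-d-1}\lesssim\frac{L^{d-1}}{\beta_Q}.$$

*Proof.* We drop the subscripts on $T,D,\omega,\Delta$. Let $\xi\in\Xi_{j,\lambda}$. Both $|T\xi|$ and $|T\xi_{j,\lambda}|$ are $\gtrsim aR=L^{-2}$, while
$$2^j\|T\|\le L^{-1}\le1+L^{-2}.$$
Hence (2.2) gives
$$1+|T\xi|\approx\omega\quad\text{on }\Xi_{j,\lambda},\qquad2^j\|T\|\lesssim\omega. \tag{4.10}$$

Note that $R^{(d+1)/2}\det T=L^{-d-1}\beta_Q$. Since $b_Q$ is adapted to $Q$, we have $|\hat b_Q(\xi)|\lesssim\det T\,(1+|T\xi|)^{-4\kappa}$. Plancherel's theorem, (2.3) and (4.10) yield
$$|t_\mu(b_Q)|\lesssim L^{-d-1}\beta_Q\,\omega^{-4\kappa}.$$
For $x\in Q$, (4.10) gives $|D(x-x_Q)|\lesssim\omega$, and therefore $1+|Dx-\tau k|\gtrsim\Delta/\omega$. The spatial bound in (2.3) now yields
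$$|t_\mu(b_Q)|\lesssim L^{-d-1}\beta_Q\,\omega^{2\kappa}\Delta^{-2\kappa}.$$
The geometric mean of these two bounds is the first assertion.

For the second, the sum of $\Delta^{-d-1}$ over $k$ is $O(1)$. By (4.10) and the bounded overlap of the sets $\Xi_{j,\lambda}$,
$$\sum_\lambda\omega_{Q,\lambda}^{-d-1}\lesssim R^{-(d+1)/2}\int_{|\xi|\le CR}(1+|T\xi|)^{-d-1}d\xi\lesssim\frac{R^{-(d-1)/2}}{r_2\cdots r_d}.$$
In the last step we used an eigenbasis of $T$ and bounded the first integration by $O(R)$. Since $r_2\cdots r_d\approx\beta_Qa^{(d-1)/2}$, the result follows. ∎

Taking $\kappa=d+1$ and $\kappa=2d+2$, we get
$$\sum_{\mu\in M_j}|t_\mu(b_Q)|\lesssim L^{-2},\qquad\sum_{\mu\in M_j}|t_\mu(b_Q)|^{1/2}\lesssim L^{(d-3)/2}\beta_Q^{-1/2}. \tag{4.11}$$

### 4.5. Coefficients of a layer

**Lemma 4.5.** *For all $j,m\ge0$,*
$$\sum_{\mu\in M_j}|t_\mu(u_m)|^{1/2}\lesssim JL^{(3d-5)/2}. \tag{4.12}$$
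*If $|F|\lesssim\chi_{\Omega_m}$, then*
$$\sum_{\mu\in M_j}|t_\mu(F)|^2\lesssim JL^{-4}. \tag{4.13}$$

*Proof.* For (4.12), sum the second bound in (4.11) over $Q$. Then use $\beta_Q^{-1/2}\lesssim\beta_Q^{-1}$ and Lemma 4.3(a).

For (4.13), take a Schwartz function $\varphi$ with $\hat\varphi=1$ on a sufficiently large ball, and let $\varphi_R=R^d\varphi(R\,\cdot)$. Apply Lemma 4.3(b) to a tiling by cubes of side $1/R$. This gives $\|F*\varphi_R\|_\infty\lesssim aR$. We also have $\|F*\varphi_R\|_1\lesssim a$. Hence $\|F*\varphi_R\|_2^2\lesssim a^2R$. By (2.4), the sum in (4.13) is $\lesssim R^{(d+1)/2}a^2R=JL^{-4}$. ∎

The first bound in (4.11) gives only $JL^{d-3}$ for the $\ell^1$ norm of the layer. The following improvement is the central estimate.

**Proposition 4.6.** *If $m\ge j$, then*
$$\sum_{\mu\in M_j}|t_\mu(u_m)|\lesssim JL^{d-3-1/10}.$$

*Proof.* Put $K=L^{1/10}\geq1$. Call $Q\in\mathcal Q_m^0$ *narrow* if $\beta_Q<1/K$, and *wide* otherwise.

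**Step 1: narrow cells.** By Lemma 4.3(a), there are $O(JL^{d-1}/K)$ narrow cells. By (4.11), their total contribution is $O(JL^{d-3}/K)$.

**Step 2: distant indices.** Let $F$ be the sum of the $b_Q$ over the wide cells. Let $\mathcal C$ be the set of $\mu\in M_j$ such that $\omega_{Q,\lambda}\Delta_{Q,\mu}\le K$ for at least one wide $Q$. Lemma 4.4 with $\kappa=d+2$ gives
$$\sum_{\mu\in M_j\setminus\mathcal C}|t_\mu(F)|\lesssim\#\mathcal Q_m^0\cdot L^{-2}K^{-1}\lesssim JL^{d-3}/K .$$

**Step 3: the size of $\mathcal C$.** We show that
$$\#\mathcal C\lesssim JL^dK^{3d-1}. \tag{4.14}$$
Let $\mu=(j,\lambda,k)\in\mathcal C$, and let $Q$ be a corresponding wide cell. Choose $P\in\mathcal Q_j^0$ as in Lemma 4.3(c). There are $O(J)$ such cells $P$, so it suffices to count the possible $\mu$ for a fixed $P$.

Let $n_Q$ and $n_P$ be unit eigenvectors for the smallest eigenvalues of $T_Q$ and $T_P$. All angles below are angles between lines. The other eigenvalues of $T_Q$ are $\gtrsim\sqrt a/K$, so every unit vector $e$ satisfies
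$$\angle(e,n_Q)\lesssim Ka^{-1/2}\,|T_Qe| .$$
We apply this to two vectors. The inclusion $Q\subset x_P+CT_P\mathbb B$ implies $T_Q\mathbb B\subset CT_P\mathbb B$, so
$$|T_Qn_P|\lesssim|T_Pn_P|\lesssim R^{-1}.$$
Also $|T_Q\xi_{j,\lambda}|\le K$ and $|\xi_{j,\lambda}|\approx R$. Since $a^{-1/2}R^{-1}=L2^{-j}$, the triangle inequality gives
$$\angle(\xi_{j,\lambda},n_P)\lesssim K^2L\,2^{-j}. \tag{4.15}$$
For fixed $\nu$, the lines spanned by the vectors $\xi_{j,\lambda}$ are separated by angles $\gtrsim2^{-j}$. Hence (4.15) leaves $O((K^2L)^{d-1})$ choices of $\lambda$.

Fix one of them. We have $x_Q-x_P\in CT_P\mathbb B$ and $\|T_P\|\le2^{-j}$. Splitting $\xi_{j,\lambda}$ into its components along and orthogonal to $n_P$, and using (4.15), we find
$$|\xi_{j,\lambda}\cdot(x_Q-x_P)|\lesssim|T_P\xi_{j,\lambda}|\lesssim R\cdot R^{-1}+2^{-j}\cdot R\,K^2L\,2^{-j}\lesssim K^2L .$$
The remaining coordinates of $D_{j,\lambda}(x_Q-x_P)$ are $O(1)$. Because $\Delta_{Q,\mu}\le K$, the point $\tau k$ lies in a box centered at $D_{j,\lambda}x_P$ with one side $O(K^2L)$ and $d-1$ sides $O(K)$. This box does not depend on $Q$. There are thus $O(K^{d+1}L)$ choices of $k$, and (4.14) follows.

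**Step 4: conclusion.** By (4.9), the estimate (4.13) applies to $F$. The Cauchy–Schwarz inequality and (4.14) give
$$\sum_{\mu\in\mathcal C}|t_\mu(F)|\lesssim JL^{d/2-2}K^{(3d-1)/2}\le JL^{d-3}/K .$$
The last inequality is equivalent to $K^{3d+1}\le L^{d-2}$. It holds because $(3d+1)/10\le d-2$ for $d\ge3$. ∎

### 4.6. Proof of Theorem 3.4

Let $m\ge j$. We interpolate between Proposition 4.6 and (4.13) by Hölder's inequality. Since $2-p=\frac4{d+1}$ and $p-1=\frac{d-3}{d+1}$,
$$\sum_{\mu\in M_j}|t_\mu(u_m)|^p\lesssim\big(JL^{d-3-1/10}\big)^{2-p}\big(JL^{-4}\big)^{p-1}=JL^{-\frac2{5(d+1)}}. \tag{4.16}$$
Choose $\vartheta\in(0,1)$, depending only on $d$, so small that
$$\gamma:=(1-\vartheta)\frac2{5(d+1)}-\vartheta\,\frac{3d-5}2>0,$$
and set $q=(1-\vartheta)p+\vartheta/2$. Hölder's inequality between (4.16) and (4.12) gives
$$\sum_{\mu\in M_j}|t_\mu(u_m)|^q\lesssim JL^{-\gamma},\qquad m\ge j .$$

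If $m<j$, then $L<1$. Since $|t_\mu(u_m)|\lesssim1$ and $q\ge\frac12$, the estimate (4.12) bounds the same sum by $CJL^{(3d-5)/2}\le CJL^2$. As $\gamma<2$, we have in all cases
$$\sum_{\mu\in M_j}|t_\mu(u_m)|^q\lesssim J\,2^{-\gamma|m-j|}.$$
Now sum over $m$. Use the triangle inequality in $\ell^q$ if $q\ge1$, and the subadditivity of $|\cdot|^q$ if $q<1$. ∎

### 4.7. Proof of Theorem 3.5

By (4.1) and (4.2), the derivatives of order $n$ of the cutoffs at levels $m$ and $m\pm1$ are $O(a^{-n})$. With (4.8), this shows that $h_m\in C_c^2$ and $|\nabla^2h_m|\lesssim a^{-1}\chi_{\Omega_m}$. By (4.9) and Lemma 4.3(b),
$$\|h_m\|_2\lesssim a^{3/2},\qquad\|\nabla^2h_m\|_2\lesssim a^{-1/2}.$$
Likewise $\|\nabla^2(f\sigma_0)\|_2\lesssim1$. Therefore
$$\Big(\int_{|\xi|\approx R}|\hat h|^2\Big)^{1/2}\lesssim R^{-2}+\sum_{m\ge0}\min\{8^{-m},2^mR^{-2}\}\lesssim R^{-3/2}.$$
Together with (2.4), this proves the first assertion.

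Put $y_\mu=\tau D_{j,\lambda}^{-1}k$ and $M_j'=\{\mu\in M_j:|y_\mu|\le4\sqrt d\}$. Since $\|D^{-1}\|\lesssim1$, a volume comparison shows that each $\lambda$ contributes $O(|\det D|)$ indices to $M_j'$. Hence $\#M_j'\lesssim JR^{(d+1)/2}=R^d$.

If $\mu\notin M_j'$ and $x\in[-1,2]^d$, then $|Dx-\tau k|\gtrsim2^j|y_\mu|$. Since $|y_\mu|\gtrsim1$ and $|k|\lesssim R|y_\mu|$, it follows that
$$|Dx-\tau k|^3\gtrsim2^j(1+|k|).$$
By (2.3), $|s_\mu(h)|\le C_\kappa2^{-j\kappa}(1+|k|)^{-\kappa}$ for every $\kappa$. For large $\kappa$ this is summable over $j$, $\lambda$ and $k$. ∎

## 5. Discussion and Extensions

### 5.1. Optimal approximation rates

For $d=3$, the exponent in Theorem 3.2 cannot be improved by changing the dictionary. By Donoho's argument [5], carried out in [9, §5.1] and [11, §3.3], no method with polynomial depth search gives coefficients bounded in weak $\ell^{p'}$, $p'<1$, for all star-shaped solids with a given $C^2$ bound. The corresponding benchmark in higher dimensions is discussed in [7, §4.2].

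For the frame (2.5), the rate is exact for each individual solid in our class.

**Theorem 5.1.** *Let $f=\chi_B\in\mathcal F(A)$ with $|B|>0$, and use the frame (2.5). There is $c>0$, depending only on the frame, $A$ and $|B|$, such that*
$$c\,N^{-2/(d-1)}\le\|f-f_N^S\|_2^2\le C\,N^{-2/(d-1)},\qquad N\ge1 .$$

*Proof.* Only the lower bound is needed. Put $\mathcal T(t)=\int_{|\xi|>t}|\hat f|^2$. Theorems 3.4 and 3.5, with $|t_\mu(u)|\lesssim1$, give $\sum_{\mu\in M_j}|s_\mu(f)|^2\lesssim R^{-1}$. By the identity in the proof of Proposition 2.1 and the bound $\|f\|_2\le1$, we get $\mathcal T(t)\lesssim1/t$ for all $t>0$. Consequently $\int_{|\xi|\le t}|\xi|^2|\hat f|^2\lesssim t$.

Let $0<y\le1$. Translating $B$ by $\lceil2/y\rceil ye_1$ makes it disjoint from itself. The triangle inequality in $L^1$ and Plancherel's theorem therefore give
$$\tfrac12|B|\,y\le\|f(\cdot+ye_1)-f\|_1=\|f(\cdot+ye_1)-f\|_2^2\le Cy^2t+4\mathcal T(t).$$
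For $t\ge1$, take $y$ to be a small multiple of $|B|/t$. This yields $\mathcal T(t)\gtrsim|B|^2/t$.

For $t\ge\sqrt d$, a frame element whose spectrum meets $\{|\xi|>t\}$ has $4^j\gtrsim t$. Its coefficient is then $O(t^{-(d+1)/4})$ by (2.4). The synthesis operator has norm at most one, so
$$\int_{|\xi|>t}\big|\widehat{f_N^S}\big|^2\lesssim Nt^{-(d+1)/2}.$$
Take $t=C_1(N/|B|^2)^{2/(d-1)}$ with $C_1$ large. The last integral is then at most $\mathcal T(t)/4$, and hence $\|f-f_N^S\|_2^2\ge\mathcal T(t)/4\gtrsim|B|^2/t$. ∎

### 5.2. Extensions and modified constructions

Because our constants are uniform, the results extend to averages, which may have infinitely many jump surfaces of small height.

**Corollary 5.2.** *Let $f$ belong to the closed convex hull of $\mathcal F(A)$ in $L^2$, and use an admissible Parseval frame. For $N\ge2$,*
$$\|f-f_N^S\|_2^2\lesssim\begin{cases}N^{-2/(d-1)},&d\ge4,\\ N^{-1}(\log N)^2,&d=3.\end{cases}$$
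*This applies, with $A=1$, to every $f:\mathbb R^d\to[0,1]$ that vanishes outside $[0,1]^d$ and has convex superlevel sets.*

*Proof.* If $d\ge4$, then $p>1$. The bound of Theorem 3.2 is then equivalent to
$$\sum_{\mu\in I}|s_\mu(f)|\lesssim(\#I)^{1-1/p}\quad\text{for all finite sets }I.$$
This inequality is preserved by convex combinations and $L^2$ limits.

Let $d=3$. For members of $\mathcal F(A)$, Theorems 3.4 and 3.5, the Cauchy–Schwarz inequality and (2.4) give
$$\sum_{\mu\in M_j}|s_\mu(f)|\lesssim1,\qquad\sup_{\mu\in M_j}|s_\mu(f)|\lesssim4^{-j}.$$
These bounds, and the $\ell^1$ bound at the coarse scale, pass to the closed convex hull. For $\epsilon\le\frac12$, they show that $O(\epsilon^{-1}\log\frac1\epsilon)$ coefficients exceed $\epsilon$. The sum of the squares of the others is
$$\lesssim\sum_j\min\{\epsilon,4^{-j}\}\lesssim\epsilon\log\tfrac1\epsilon .$$
For large $N$, take $\epsilon=CN^{-1}\log N$. For bounded $N$ the claim is trivial.

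Finally, a function with convex superlevel sets as above is the uniform limit of $\frac1n\sum_{i=1}^n\chi_{\{f\ge i/n\}}$. ∎

In [9, §2.1], the windows at the pyramid boundaries are obtained by joining pieces from adjacent pyramids instead of by normalization. Our coefficient estimate does not need such joins to be smooth.

**Proposition 5.3.** *Let $d=3$. Consider functions of the form (2.1), with $\tau\in\{1,\frac14\}$ allowed to depend on $j$ and $\lambda$. Suppose that the windows $G=\hat g_{j,\lambda}$ are supported in $\{\eta\in[-1,1]^3:|\eta_1|\ge c\}$ for a fixed $c>0$. Suppose also that $G$ and $\partial_{\eta_1}G$ are uniformly bounded in the Sobolev space $H^{5/4}(\mathbb R^3)$. Then $\sup_{f\in\mathcal F(A)}|s(f)|_{(N)}\lesssim N^{-1}$.*

*Proof.* Choose a smooth $\hat g$ that equals one on the stated set and is compactly supported in $\{\eta\in(-2,2)^3:|\eta_1|>c/2\}$. Expanding $G$ in a Fourier series on $[-2,2]^3$ and multiplying by $\hat g$, we get
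$$g_{j,\lambda}=\sum_{n\in\mathbb Z^3}\gamma_n\,g(\cdot-n/4),\qquad\sum_n(1+|n_1|)^2(1+|n|)^{5/2}|\gamma_n|^2\lesssim1 .$$
Since $\sum_n(1+|n_1|)^{-18/11}(1+|n|)^{-45/22}<\infty$, Hölder's inequality gives $\sum_n|\gamma_n|^{9/10}\lesssim1$.

The new coefficients are therefore obtained from those of the admissible system generated by $g$, with $\tau=\frac14$, by a convolution in $k$ and a subsampling. This operation is bounded on $\ell^{9/10}$ and on $\ell^2$. It is then bounded on weak $\ell^1$, as one sees by splitting a sequence at height $\epsilon$. Theorem 3.2 completes the proof. ∎

The Sobolev condition holds if $G$ is continuous and is smooth, with uniform bounds, on each of the pieces cut out by a bounded number of planes containing the $\eta_1$-axis. In that case $G$ and $\partial_{\eta_1}G$ are Lipschitz, and their gradients are bounded functions of bounded variation, which belong to $H^{1/4}$. For $j\ge1$, windows joined continuously across the pyramid boundaries have this form.

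We have not proved that the logarithm in Corollary 5.2 can be removed when $d=3$. We also make no claim for $d=2$, where Step 4 of Proposition 4.6 gives no gain.
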